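# Nearly Sharp Limits on Deterministic Decoupling Under Elicitable Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling treats a nonconvex linkage problem by adding a multiple $e/2$ of the squared distance to the linkage subspace, so as to elicit convexity. That term ties the blocks together again. The cost of keeping them apart is determined here, up to a logarithmic factor, for deterministic schemes acting on two blocks in consensus. In each step a scheme may globally minimize one block function plus any closed proper function having an affine minorant, and may read values and subgradients at the minimizer. Let $\Delta$ bound the initial gap to the unlinked infimum, let $\delta$ and $\varepsilon$ be the tolerances for linkage and stationarity, and put $N=\Delta/(\delta\varepsilon)$ and $Q=\min\{N^2,\,N+\sqrt{e\Delta}/\varepsilon\}$. For large $Q$, the worst-case number of steps over all dimensions lies between constant multiples of $Q/(\log Q)^{3/2}$ and $Q$. The lower bound holds even when strong convexity is elicited on the whole space. At high elicitation levels, such problems are therefore nearly as hard to decouple as arbitrary nonconvex ones.

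**Keywords:** *linkage problems, progressive decoupling, elicitable convexity, variational sufficiency, oracle complexity, lower bounds.*

## 1 Introduction

Let $\varphi$ be a closed proper function on a Euclidean space $H$, and let $S$ be a subspace, with projections $P$ onto $S$ and $P^\perp$ onto $S^\perp$. The linkage problem is

$$\text{(P)}\qquad \text{minimize }\varphi(z)\text{ over }z\in S.$$

With subgradients taken in the general sense of [12], its first-order condition asks for $z\in S$ and $w\in\partial\varphi(z)\cap S^\perp$. We call $z$ a *$(\delta,\varepsilon)$-quasi-solution* if

$$\|P^\perp z\|\le\delta\quad\text{and}\quad\|Pw\|\le\varepsilon\ \text{ for some }w\in\partial\varphi(z).\tag{1.1}$$

Convexity is *elicited at level $e\ge0$* when the function

$$\varphi_e(z)=\varphi(z)+\tfrac e2\|P^\perp z\|^2$$

is convex. Rockafellar [10], [11] based nonconvex progressive decoupling on this property and on its localization, variational sufficiency.

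At the end of [11] he raises three issues. The minimization step of his algorithm PDA′ contains $P^\perp$, so it no longer decomposes. A suitable $e$ is hard to know. A decoupled scheme for reaching quasi-solutions from afar is lacking. He asks in particular whether the first defect can be avoided while the benefit of the reduction to convexity is retained.

We measure how much of that benefit can be retained. Suppose that

$$\varphi(0)-\inf\nolimits_H\varphi\le\Delta<\infty,\tag{1.2}$$

and define

$$N=\frac{\Delta}{\delta\varepsilon},\qquad M=\frac{\sqrt{e\Delta}}{\varepsilon},\qquad Q=\min\{N^2,\ N+M\}.\tag{1.3}$$

If coupling is allowed, one convex minimization of the PDA′ type suffices, whatever $e$ may be. Indeed, for $r=e+2\Delta/\delta^2$, the minimizer of $\varphi_r(z)+\frac{\varepsilon^2}{4\Delta}\|Pz\|^2$ satisfies (1.1), by comparison with $z=0$ and the optimality condition. Without coupling, there is the following procedure.

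**Decoupling Algorithm With Frozen Multipliers.** *Fix $r>0$ and a horizon $q$. Starting from $z^0=s^0=0$, for $k=1,\dots,q$ take*

$$z^k\in\operatorname{argmin}\big\{\varphi(z)+\tfrac r2\|z-a^k\|^2\big\},\qquad w^k=r(a^k-z^k).$$

*The plain version has $a^k=Pz^{k-1}$. The accelerated version has*

$$a^k=Pz^{k-1}-\frac{b_k}{r}s^{k-1},\qquad s^k=s^{k-1}+\frac2{b_k}Pw^k,$$

*where $b_k=m(m+1)(m+2)$ for $m=q+1-k$.*

Neither version is new in substance. The plain one is penalty decomposition, as in [7]. The accelerated one is a gradient-reduction method of the Kim–Fessler kind [4], with coefficients as in [15]. The better of the two needs $O(Q)$ iterations when $N\ge1$.

Our contribution is that no deterministic decoupled scheme improves on this by more than a factor of order $(\log Q)^{3/2}$, in the worst case over dimensions. This holds already for two blocks in consensus, with almost unlimited freedom in designing the subproblems (Definition 2.1). Up to that factor there are three regimes.

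| Elicitation level | Decoupled steps needed |
|---|---|
| $e\le\Delta/\delta^2$ | $N$, as for convex $\varphi$ |
| $\Delta/\delta^2\le e\le N^2\Delta/\delta^2$ | $\sqrt{e\Delta}/\varepsilon$ |
| $e\ge N^2\Delta/\delta^2$ | $N^2$, which suffices with no convexity at all |

Other recent work on progressive decoupling has widened its convergence theory, to semimonotone mappings in [3] and to semidefinite proximal terms in [6]. Lower bounds for nonconvex stationarity are known for derivative oracles [2], distributed first-order methods [13], and weakly convex first-order methods [5]. Exact proximal oracles are covered for convex sums in [14] and for a class of minimax problems in [9]. To our knowledge, none of these results admits arbitrary subproblems for nonconvex blocks or tracks an elicitation level.

Both features cause difficulty. A function that is hard for local methods may be minimized outright in one of our steps. Moreover, whatever nonconvexity prevents this must disappear at the prescribed level $e$. We use the resisting rotations and max-type chains of Nemirovski and Yudin [8], together with the zero-chain viewpoint of [2]. The new ingredient is a chain whose slopes can be retuned by auxiliary variables private to each block.

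Section 2 specifies the schemes and states the bounds. Section 3 gives a criterion under which global minimization reveals little, and applies it in the convex case. Section 4 constructs the nonconvex problems and completes the proof.

## 2 Decoupled schemes and bounds on their performance

The lower bound concerns the format

$$H=\mathbb R^n\times\mathbb R^n,\qquad S=\{(z_1,z_2)\mid z_1=z_2\},\qquad\varphi(z_1,z_2)=f_1(z_1)+f_2(z_2).\tag{2.1}$$

Here $\|P^\perp z\|=\|z_1-z_2\|/\sqrt2$ and $\|Pw\|=\|w_1+w_2\|/\sqrt2$.

**Definition 2.1** (decoupled schemes). *A decoupled step selects $i\in\{1,2\}$ and a closed proper function $h$ on $\mathbb R^n$ having an affine minorant. The reply is a global minimizer $\xi$ of $f_i+h$ with finite value, together with $f_i(\xi)$ and the set $\partial f_i(\xi)$, or else a report that no such minimizer exists.*

*A decoupled scheme is a deterministic rule that knows $n,e,\Delta,\delta,\varepsilon$, selects each step from the earlier replies, and finally outputs a point $z\in H$.*

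The function $h$ need not be convex or continuous. It can contain multiplier terms, blockwise variable metrics, Bregman terms, blockwise trust regions, or any model of the other block. Taking $h$ to be the indicator of a point gives a first-order evaluation. No span condition is imposed on the steps or the output. An iteration of the algorithm in Section 1 costs two steps.

**Theorem 2.2** (attainable performance). *Assume (1.2), with $H$ and $S$ arbitrary.*

(a) *If $r=2\Delta/\delta^2$ and $q\ge4N^2$, some iterate of the plain version satisfies (1.1).*

(b) *If $\varphi_e$ is convex, $r\ge\max\{e,2\Delta/\delta^2\}$ and $q\ge\sqrt{6r\Delta}/\varepsilon$, the last iterate of the accelerated version satisfies (1.1). For the smallest such $r$, the horizon $q=\lceil4(N+M)\rceil$ suffices.*

**Proof.** The minimizers exist, and $w^k\in\partial\varphi(z^k)$. Write $\psi_k=\varphi_r(z^k)$ and $p^k=Pw^k$. Whenever $\psi_k\le\psi_0$, assumption (1.2) gives $\|P^\perp z^k\|\le\delta$.

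In (a), comparing $z^k$ with $z^{k-1}$ in the subproblem gives $\psi_k+\|p^k\|^2/(2r)\le\psi_{k-1}$. Hence $\min_k\|p^k\|^2\le2r\Delta/q\le\varepsilon^2$.

In (b), the vector $p^k=w^k+rP^\perp z^k$ lies in $S$ and is a subgradient of the convex function $\varphi_r$ at $z^k$. Put

$$d^k=P(z^{k-1}-z^k)=(p^k+b_ks^{k-1})/r.$$

Then

$$\psi_{k-1}-\psi_k\ge\langle p^k,d^k\rangle,\qquad\psi_q-\psi_k\ge-\Big\langle p^k,\sum\nolimits_{i>k}d^i\Big\rangle.$$

Weight the first inequality by $\alpha_k=m/b_k$ and, for $k<q$, the second by $\alpha_{k+1}-\alpha_k=2/b_k$. Summation yields

$$r\alpha_1(\psi_0-\psi_q)\ge\sum_{k=1}^q\langle p^k+b_ks^{k-1},\ \alpha_kp^k-s^{k-1}\rangle.$$

With $c_k=(m-1)b_k/4$, the $k$th term equals

$$\|p^k\|^2/b_k+c_k\|s^k\|^2-(c_k+b_k)\|s^{k-1}\|^2.$$

Since $c_k+b_k=c_{k-1}$, $c_q=0$ and $s^0=0$, the sum is $\sum_k\|p^k\|^2/b_k$. Thus $\psi_q\le\psi_0$ and $\|p^q\|^2\le6r\alpha_1\Delta\le6r\Delta/q^2$. □

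Knowledge of $e$ is not needed for this order of performance when $N\ge1$. Run the accelerated version with $r=2\cdot4^j\Delta/\delta^2$ and $q=\lceil2^{j+2}N\rceil$ for $j=0,1,\dots$, testing $(z^q,w^q)$ in (1.1) after each run. Switch to the plain version once $2^j>N$. The total is $O(Q)$ iterations.

**Theorem 2.3** (lower bound at every elicitation level). *There are absolute constants $c>0$ and $Q_0$ with the following property. Let $e\ge0$ and $\Delta,\delta,\varepsilon>0$ have $Q\ge Q_0$ in (1.3). Then there is a dimension $n$ in which every decoupled scheme taking at most*

$$c\,Q/(\log Q)^{3/2}$$

*steps fails to output a $(\delta,\varepsilon)$-quasi-solution for some problem (2.1) such that*

$$\text{(1.2) holds},\qquad0\in\operatorname{int}\operatorname{dom}\varphi,\qquad\varphi_e\text{ is strongly convex on }H.$$

*This is so even if ties among minimizers are always resolved lexicographically. When $M\le N$, the logarithm can be omitted.*

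Each of these problems has a unique solution, and the strong variational sufficient condition of [11, Definition 4.2] holds there at level $e$ without localization. The difficulty is thus not caused by other local minimizers.

## 3 Shielding and the convex case

Fix an integer $T\ge20$ and strictly increasing subspaces

$$\{0\}=E_0\subset E_1\subset\dots\subset E_T=\mathbb R^n,$$

with projections $\Pi_t$ onto $E_t$. Think of $E_t$ as the directions a scheme has discovered.

**Definition 3.1** (shielding). *A closed proper function $F$ that majorizes a positive multiple of $\|\cdot\|^2$ is shielded if it has these two properties.*

(a) *For every $t\le T-16$ and every $\xi$, there is $\tilde\xi\in E_{t+16}$ with*

$$\Pi_t\tilde\xi=\Pi_t\xi,\qquad\|\tilde\xi\|=\|\xi\|,\qquad F(\tilde\xi)\le F(\xi).$$

(b) *If $\xi\in E_t$ and $t<T$, then $\partial F(\xi)\subset E_{t+1}$.*

Property (b) is the usual zero-chain condition. Property (a) is global, and it is what neutralizes the freedom in $h$.

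**Proposition 3.2** (slow discovery). *Let $F_1,F_2$ be shielded. For any decoupled scheme taking at most $(T-4)/17$ steps, there is an orthogonal $U$ such that, on $f_i=F_i\circ U$ with lexicographic tie-breaking, the output has $Uz_1,Uz_2\in E_{T-2}$.*

**Proof.** We construct orthogonal maps $U_k$, starting with $U_0=I$, so that the first $k$ replies are the same for all $U$ in the compact set

$$\mathcal U_k=\{U\text{ orthogonal}\mid\Pi_{17k}U=\Pi_{17k}U_k\}.$$

Those replies determine the next step $(i,h)$. Minimize $F_i(U\xi)+h(\xi)$ *jointly* over $U\in\mathcal U_k$ and $\xi\in\mathbb R^n$. If the infimum is $+\infty$, the reply is the same for all $U\in\mathcal U_k$, and we put $U_{k+1}=U_k$.

Otherwise the joint minimizers form a nonempty compact set, by quadratic growth and the affine minorant. Choose one, $(U,\xi)$, with $\xi$ lexicographically first. Apply 3.1(a) to $U\xi$ with $t=17k$ to obtain $\tilde\xi$. Some orthogonal map fixing $E_t$ pointwise carries $U\xi$ to $\tilde\xi$. Let $U_{k+1}$ be $U$ followed by that map, so that $\mathcal U_{k+1}\subset\mathcal U_k$.

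Every $V\in\mathcal U_{k+1}$ has $\Pi_{t+17}V\xi=\tilde\xi$. Since the norms agree, $V\xi=\tilde\xi$. Hence $(V,\xi)$ is a joint minimizer, and $\xi$ is the lexicographically first minimizer of $F_i\circ V+h$. The value returned is $F_i(\tilde\xi)$. The subgradient set is $V^*\partial F_i(\tilde\xi)$, which by 3.1(b) does not depend on $V\in\mathcal U_{k+1}$. This completes the induction.

If the scheme stops after $q$ steps, its output is the same throughout $\mathcal U_q$. One more orthogonal map fixing $E_{17q}$ brings both output points into $E_{17q+2}\subset E_{T-2}$. □

Say that a pair $(F_1,F_2)$ has *margin* $\kappa>0$ if

$$\begin{gathered}\|w+w'\|\ge\kappa\quad\text{whenever}\quad w\in\partial F_1(\xi),\ \ w'\in\partial F_2(\xi'),\\ \xi,\xi'\in E_{T-2},\qquad\|\xi-\xi'\|\le\tfrac12\sqrt T.\end{gathered}\tag{3.1}$$

The output in Proposition 3.2 then fails to be a $(\delta_0,\varepsilon_0)$-quasi-solution for

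$$\delta_0=\sqrt T/3,\qquad\varepsilon_0=\kappa/2.\tag{3.2}$$

From now on, $\sigma=\exp(-9)/(20T^2)$. The convex case only needs an adaptation of the alternating chains in [1] and [14].

**Example 3.3** (a convex pair). *Let $\xi=(x,u)\in\mathbb R^T\times\mathbb R^T$, with $E_t$ given by $x_j=u_j=0$ for $j>t$. With sums taken over $1\le j<T$, put*

$$\begin{aligned}F_1(\xi)&=\tfrac1{2T}(T-x_1)^2+\tfrac12\sum\nolimits_{j\text{ even}}(x_j-x_{j+1})^2+\sigma\|\xi\|^2,\\F_2(\xi)&=\tfrac12\sum\nolimits_{j\text{ odd}}(x_j-x_{j+1})^2+\sigma\|\xi\|^2.\end{aligned}$$

*These functions are strongly convex and shielded, have margin $1/(8\sqrt T)$, and satisfy $F_1(0)+F_2(0)=T/2$.*

**Detail.** Property 3.1(b) is evident. For 3.1(a), choose $l\in\{t+1,t+2\}$ such that $(x_l-x_{l+1})^2$ is absent from $F_i$. Set $x_j=0$ for $j>l$ and $u_j=0$ for $j>t+1$, and restore the norm through $u_{t+1}$.

In (3.1), let $\mu_0=1-x_1/T$. Let $\mu_j=x_j-x_{j+1}$ for even $j\ge2$, and $\mu_j=x'_j-x'_{j+1}$ for odd $j$. Then $\mu_{T-1}=0$. Put $\mu=\max_j|\mu_j|$. Working backward from $x_T=x'_T=0$ gives

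$$\max\{|x_j|,|x'_j|\}\le T\mu+\|x-x'\|_1\le T(\mu+\tfrac12).$$

Thus $\mu\ge\mu_0\ge\frac12-\mu$, so $\mu\ge\frac14$ and all these coordinates are bounded by $3T\mu$.

For $j<T$, the $x_j$-component of $w+w'$ is $\mu_j-\mu_{j-1}+2\sigma(x_j+x'_j)$. Summing backward again,

$$\mu\le\sqrt T\,\|w+w'\|+12\sigma T^2\mu\le\sqrt T\,\|w+w'\|+\mu/2.$$

This gives the margin. □

## 4 Hard problems with elicitable convexity

We now seek a shielded pair whose gap and elicitation level are of order $T$ and whose margin is of order $1$, up to logarithms.

Let $Y$ be the set of *states* $y=(\omega,\lambda)\in\mathbb R^T\times\mathbb R^T$ satisfying

$$\begin{gathered}1\le\omega_j\le T,\qquad\omega_{j+1}\le\omega_j+\tfrac12,\qquad0\le\lambda_j\le\tfrac12\log\omega_j,\\ \sum\nolimits_j\exp(-2\lambda_j)\le10\log T.\end{gathered}\tag{4.1}$$

This set is compact and convex. It contains the state with $\omega_j=T$ and $\lambda_j=\frac12\log T$ for all $j$. Define

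$$g_j(x,y)=\omega_j-j-x_j\exp\lambda_j,\qquad g(x,y)=\max_{1\le j\le T}g_j(x,y).\tag{4.2}$$

The sum condition in (4.1) keeps subgradients in $x$ away from zero. It also forces most pieces to be steep, so that a global minimization could lower many of them with little motion in $x$. But a steep piece must have a large offset $\omega_j$. We arrange that reducing such an offset, by changing the state, is a better use of the same motion.

On $[0,2T]^T\times Y$, the function $g$ is Lipschitz. Take a finite net $y_1,\dots,y_A$ in $Y$ so fine that each $\hat y\in Y$ has a net point $y_a$ with

$$g\big(x,(1-\vartheta)y+\vartheta y_a\big)\le g\big(x,(1-\vartheta)y+\vartheta\hat y\big)+\vartheta\tag{4.3}$$

for all $x\in[0,2T]^T$, $y\in Y$ and $\vartheta\in[0,1]$.

The state is steered by a vector $u=(u_1,\dots,u_T)$ whose *level* $l$ is $u_l=(u_{l,0},\dots,u_{l,A})$. Put $\rho_l=\sum_{a\ge1}u_{l,a}^2$, and define $y(u)=y^{(T)}$ by

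$$y^{(0)}=y_1,\qquad y^{(l)}=\exp(-\rho_l)\,y^{(l-1)}+\Big(\int_0^1\exp(-\tau\rho_l)\,d\tau\Big)\sum_{a\ge1}u_{l,a}^2\,y_a.\tag{4.4}$$

Each update is a convex combination, so $y(u)\in Y$. The coordinates $u_{l,0}$ are *idle*, in that they do not affect the state. The mapping $y(\cdot)$ is smooth and even in every coordinate.

**Proposition 4.1** (steering the state).

(a) *For $t<T$, the levels of $u$ beyond $t$ can be replaced by a single level $t+1$, with zeros thereafter, without changing $\|u\|$ or $y(u)$.*

(b) *If $u$ vanishes from level $l$ on and $0\le\vartheta<1$, setting $u_{l,a}^2=-\log(1-\vartheta)$ for one $a\ge1$ changes $y(u)$ to $(1-\vartheta)y(u)+\vartheta y_a$.*

(c) *If a component of $y$ is bounded in absolute value by $L$ on $Y$, the first and second derivatives of that component of $y(u)$ along unit vectors are bounded in absolute value by $22L$.*

**Proof.** With $\rho=\sum_{l>t}\rho_l$, we have

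$$y(u)=\exp(-\rho)\,y^{(t)}+(1-\exp(-\rho))\sum\nolimits_a\nu_ay_a$$

for some probability vector $\nu$. Take $u_{t+1,a}^2=\rho\nu_a$, and collect the norm of the idle coordinates beyond level $t$ in $u_{t+1,0}$. This proves (a). Part (b) is immediate from (4.4).

For (c), normalize $L=1$ and put $R_{l,\tau}=\tau\rho_l+\sum_{l'>l}\rho_{l'}$. The component has the form

$$\beta_0\exp(-R_{1,1})+\sum_l\int_0^1\beta_l(u_l)\exp(-R_{l,\tau})\,d\tau,$$

where $|\beta_0|\le1$ and $\beta_l$ is a diagonal quadratic form in the nonidle coordinates, with coefficients in $[-1,1]$. Along a unit vector $d$, writing $R=R_{l,\tau}$, we have

$$|R'|\le2\sqrt R,\quad|R''|\le2,\quad|\beta_l|\le\rho_l,\quad|\beta_l'|\le\rho_l+\|d_l\|^2,\quad|\beta_l''|\le2\|d_l\|^2.$$

Both derivatives of the integrand are therefore bounded by

$$6(\rho_l+\|d_l\|^2)(1+R)\exp(-R).$$

As $\tau$ runs over $[0,1]$, the values $R_{l,\tau}$ fill consecutive intervals of lengths $\rho_l$. The total is thus at most

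$$6\int_0^\infty(1+R)\exp(-R)\,dR+6=18.$$

The initial term contributes at most $4$. □

Now let $\xi=(x,u,v)$, where $v$ has the same format as $u$. Let $E_t$ be given by $x_l=0$, $u_l=0$ and $v_l=0$ for $l>t$. Put

$$G_j(x,u)=T\exp\Big(\frac{g_j(x,y(u))-8\|u\|^2}{T}\Big),\qquad X=[-1,\infty)^T.$$

For a constant $K$ to be fixed next, define

$$F_1(x,u,v)=\begin{cases}\max_jG_j(x,u)+4K\|v\|^2+\sigma\|\xi\|^2&\text{if }x\in X,\\+\infty&\text{otherwise,}\end{cases}\tag{4.5}$$

and $F_2(x,u,v)=F_1(x,v,u)$. Each block steers its own state and penalizes the steering variables of the other. Both functions are nonnegative and finite near $0$, and $F_1(0)+F_2(0)\le6T$.

**Proposition 4.2** (the elicitation level). *For an absolute constant $C_1\ge1$ and $K=C_1T\log^2T$, every function $G_j+K\|u\|^2$ is convex on $\{x\in X\}$. Consequently, for $\varphi(\xi,\xi')=F_1(\xi)+F_2(\xi')$, the function $\varphi_{8K}$ is strongly convex.*

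**Proof.** Write $\lambda=\lambda_j(u)$ and $\omega=\omega_j(u)$ for the components of $y(u)$, and put

$$\pi=x_j\exp\lambda,\qquad\eta=\omega-8\|u\|^2,\qquad\chi=\eta-j-\pi.$$

Differentiate along a line whose $u$-direction is $d$. Since $x_j$ is affine on the line,

$$\pi''=2\lambda'\pi'+\pi(\lambda''-\lambda'^2).$$

Using $\pi'=\eta'-\chi'$ and $2\lambda'\chi'+\chi'^2/T\ge-T\lambda'^2$, we obtain

$$\chi''+\chi'^2/T\ \ge\ \eta''-2\lambda'\eta'-\pi(\lambda''-\lambda'^2)-T\lambda'^2.$$

The right side does not involve the $x$-direction. Apply 4.1(c) with $L=T$ for $\omega$ and $L=\frac12\log T$ for $\lambda$. With $\zeta=|\pi|+8\|u\|^2$, the right side is at least

$$-C(T+\zeta)(\log T)^2\|d\|^2$$

for an absolute constant $C$.

On $X$ we have $\pi\ge-\sqrt T$, so $\chi\le3T-\zeta$. Hence $(T+\zeta)\exp(\chi/T)\le T\exp3$, and

$$G_j''=\exp(\chi/T)\,(\chi''+\chi'^2/T)\ge-C\exp(3)\,T(\log T)^2\|d\|^2.$$

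This proves the first claim.

The eliciting term in $\varphi_{8K}$ is $2K\|\xi-\xi'\|^2$. The quadratic form

$$-K\|u\|^2+4K\|u'\|^2+2K\|u-u'\|^2$$

is nonnegative and hence convex, as is its counterpart in $(v',v)$. So $\varphi_{8K}$ is a convex function plus $\sigma(\|\xi\|^2+\|\xi'\|^2)$. □

Because $F_1+K\|u\|^2$ is convex, the usual rules give its subgradients. Each subgradient of $F_1$ is a convex combination of the active gradients $\nabla G_j$, plus a normal to $X$, plus the gradient of the quadratic terms in (4.5).

**Proposition 4.3** (shielding of the pair). *The functions $F_1$ and $F_2$ are shielded.*

**Proof.** By symmetry it is enough to treat $F_1$.

At $\xi\in E_t$, no piece with $j>t+1$ is active, since $\omega_j-j$ strictly decreases. Normals to $X$ involve only coordinates $j\le t$. Derivatives in the vanishing coordinates of $u$ and $v$ are zero by evenness. This gives 3.1(b).

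For 3.1(a), we may assume $x\in X$. Move the norm of the levels of $v$ beyond $t$ into level $t+1$, and do the same for $u$ by 4.1(a). This leaves $F_1$ unchanged.

It remains to remove a tail of $x$ and transfer its norm to level $t+2$ of $u$, without increasing $g-8\|u\|^2$. Write

$$y=y(u)=(\omega,\lambda),\qquad\ell=-g(x,y),\qquad D_j=\ell-j+\omega_j.$$

Then

$$x_j\exp\lambda_j\ge D_j,\qquad D_{j+1}\le D_j-\tfrac12.\tag{4.6}$$

Setting $x_j=0$ gives the $j$th piece the value $D_j-\ell$. Put $D=D_{t+1}$, $W=\omega_{t+1}$ and $\theta=\sum_{j>t}x_j^2$. If $D>0$, then (4.1) and (4.6) imply

$$\theta\ge D^2/W.\tag{4.7}$$

*Case 1: $D\le8$.* Here $D_j\le0$ for $j>t+16$. Setting those $x_j$ to zero does not increase $g$. Put their norm in the idle coordinate $u_{t+2,0}$.

*Case 2: $D>8$ and $W\le8D$.* Set $x_j=0$ for all $j>t$, and $u_{t+2,0}^2=\theta$. Then $g$ increases by at most $D$, while $8\|u\|^2$ increases by $8\theta\ge D$.

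*Case 3: $D>8$ and $W>8D$.* Again set $x_j=0$ for $j>t$. This time we also move the state. Since $\ell=t+1+D-W$, we have $|\ell|<T$. Define

$$\omega_j^*=\max\{1,\ \ell-j,\ \tfrac12(j-\ell)\},\qquad\hat\omega=\tfrac12(\omega+\omega^*),\qquad\hat\lambda_j=\tfrac12\log\hat\omega_j.$$

The vector $\omega^*$ satisfies the first two conditions in (4.1), and

$$\sum_j\frac1{\omega_j^*}\le\sum_j\min\Big\{1,\frac2{|j-\ell|}\Big\}\le6+4\log T\le10\log T.$$

Also $\sum_j1/\omega_j\le10\log T$ by (4.1). Convexity of the reciprocal then shows that $\hat y=(\hat\omega,\hat\lambda)$ belongs to $Y$.

Take

$$\vartheta=4D/W<\tfrac12,\qquad y^+=(\omega^+,\lambda^+)=(1-\vartheta)y+\vartheta\hat y.$$

Let $\bar x_j=D_j\exp(-\lambda_j)$ for $j\le t$, and $\bar x_j=0$ otherwise. For $j\le t$ we have $0<D_j\le2T$. So $\bar x\in[0,2T]^T$, and by (4.6), $\bar x$ is coordinatewise at most the truncated $x$. We claim that

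$$g(\bar x,y^+)\le-\ell.\tag{4.8}$$

First let $j\le t$. From $\lambda_j\le\frac12\log\omega_j$ and $\log s\ge1-1/s$, we get

$$\lambda_j^+-\lambda_j\ge\frac\vartheta2\log\frac{\hat\omega_j}{\omega_j}\ge\vartheta\,\frac{\hat\omega_j-\omega_j}{2\hat\omega_j}.$$

Since $D_j>0$ and $\exp s\ge1+s$, it follows that

$$\begin{aligned}g_j(\bar x,y^+)+\ell&=D_j+\vartheta(\hat\omega_j-\omega_j)-D_j\exp(\lambda_j^+-\lambda_j)\\&\le\vartheta(\hat\omega_j-\omega_j)\Big(1-\frac{D_j}{2\hat\omega_j}\Big)\\&=\frac{\vartheta\,(\omega_j^*-\omega_j)\big(\omega_j^*-(\ell-j)\big)}{4\hat\omega_j}.\end{aligned}$$

If $\omega_j^*=\ell-j$, this is zero. Otherwise the last factor is positive and $\omega_j^*=\max\{1,\frac12(j-\ell)\}$. Then $\omega_j^*\le\omega_j$, because $D_j>0$ means $\omega_j>j-\ell$. In either case the expression is nonpositive.

Next, $t+1-\ell=W-D$ gives $\omega_{t+1}^*\le W/2$. Hence

$$g_{t+1}(\bar x,y^+)+\ell=D+\vartheta(\hat\omega_{t+1}-W)\le D-\vartheta W/4=0.$$

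The later pieces are lower still, since $y^+\in Y$. This proves (4.8).

Choose $y_a$ for $\hat y$ as in (4.3). By (4.7),

$$-\log(1-\vartheta)\le2\vartheta=8D/W\le\theta.$$

We can therefore set $u_{t+2,a}^2=-\log(1-\vartheta)$ and assign the rest of $\theta$ to $u_{t+2,0}^2$. Use 4.1(b), (4.3), (4.8) and the fact that $g$ is nonincreasing in $x$. They show that $g$ increases by at most $\vartheta$, whereas $8\|u\|^2$ increases by $8\theta\ge\vartheta$. □

**Proposition 4.4** (the margin). *The pair $(F_1,F_2)$ has margin $\kappa=\exp(-9)/(2\sqrt{10\log T})$.*

**Proof.** Take $\xi=(x,u,v)$, $\xi'=(x',u',v')$, $w$ and $w'$ as in (3.1).

Suppose first that $\|u\|^2>T$. Each $G_j+K\|u\|^2$ is convex and even in $u$, so the $u$-component of $w$ satisfies $\langle w_u,u\rangle\ge-2K\|u\|^2$. On the other hand, $w'_u=(8K+2\sigma)u'$ and $\langle u',u\rangle\ge\frac12\|u\|^2$. Hence $\|w+w'\|\ge2K\|u\|\ge\kappa$.

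Suppose now that $\|u\|^2\le T$, and write $y(u)=(\omega,\lambda)$. Since $x_T=0$, we have $g(x,y(u))\ge-T$. Every index $j$ active in $F_1$ at $\xi$ therefore satisfies

$$\partial G_j/\partial x_j\le-\exp(\lambda_j-9),\qquad x_j\le2T,\qquad x'_j\le3T.$$

Let $d_j=\exp(-\lambda_j)$ for these indices, and $d_j=0$ for the others. Then $0\le d_j\le1$ and $\|d\|^2\le10\log T$.

In both blocks, the normals to $X$ and the $x$-gradients of the $G_j$ are coordinatewise nonpositive. Thus

$$\langle w_x+w'_x,d\rangle\le-\exp(-9)+10\sigma T^2=-\tfrac12\exp(-9).$$

The Cauchy–Schwarz inequality finishes the argument. □

**Proof of Theorem 2.3.** Consider either of our pairs. Denote its gap bound by $\Delta_0$, its elicitation level by $e_0$, and its tolerances from (3.2) by $\delta_0,\varepsilon_0$. Let $N_0,M_0$ be the corresponding values in (1.3).

For $\alpha,\gamma>0$, replacing $F_i$ by $\alpha F_i(\cdot/\gamma)$ preserves shielding and changes these four data to

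$$\alpha\Delta_0,\qquad\alpha e_0/\gamma^2,\qquad\gamma\delta_0,\qquad\alpha\varepsilon_0/\gamma.$$

It leaves $N_0$ and $M_0$ unchanged. Choose $\alpha,\gamma$ so that the first and last equal $\Delta$ and $\varepsilon$. If $N_0\le N$ and $M_0\le M$, the scaled linkage tolerance is at least $\delta$ and the scaled level is at most $e$.

A common rotation of the two blocks preserves the three properties required in the theorem. So Proposition 3.2 and (3.1) defeat every scheme taking at most $(T-4)/17$ steps. Only the choice of $T$ remains.

If $M\le N$, then $N\ge Q/2$. Example 3.3 has $N_0=24T$ and $M_0=0$, so we take $T=\lfloor Q/48\rfloor$.

If $M>N$, then $M\ge Q/2$ and $N^2\ge Q$. For the pair (4.5), $\Delta_0=6T$ and $e_0=8K$. Propositions 4.2–4.4 give, with an absolute constant $C_2$,

$$N_0^2=\frac{36^2\,T}{\kappa^2}\le C_2T\log T,\qquad M_0=\frac{2\sqrt{48KT}}{\kappa}\le C_2T(\log T)^{3/2}.$$

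We take $T=\lfloor c_1Q/(\log Q)^{3/2}\rfloor$ with a small absolute constant $c_1>0$.

In both cases $T\ge20$ once $Q_0$ is large enough. □

For deterministic schemes, the questions at the end of [11] thus have the following worst-case answers. Quasi-solutions can be approximated by decoupled steps, provided the subproblems can be solved globally. When convexity is globally elicitable and $\Delta$ is known, ignorance of the level costs only a constant factor. But the benefit of elicitation cannot in general be retained in full. One coupled convex step must be replaced by nearly $Q$ decoupled steps, and beyond the level $\Delta^3/(\delta^4\varepsilon^2)$ even global strong convexity of $\varphi_e$ saves at most a logarithmic factor.

The lower bound has limits. Its dimension grows rapidly with $Q$, because of the net in (4.3). It does not cover randomized schemes or replies containing second derivatives, and it does not address the asymptotic local rate on a fixed problem. Whether the factor $(\log Q)^{3/2}$ can be removed is left open.
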